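# Near-Optimal Doubly Stochastic Derivative-Free Algorithm for Strongly Convex Finite Sums in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order methods for finite sums often sample both components and coordinates, as the AsySZO+ algorithm of Gu et al. (2018) does. Each kind of sampling, used alone, gives a known saving over accelerated gradient descent. We determine how far the two savings can be combined. Consider $l$ convex $L$-smooth components on $\mathbb R^N$ that are $L_j$-smooth along coordinate $j$ and have a $\mu$-strongly convex average. Put

$$Q^\star=lN+\sum_{j=1}^N\min\Big\{\sqrt{lL/\mu},\ l\sqrt{L_j/\mu}\Big\}.$$

We give an algorithm that reaches relative accuracy $\epsilon$ with $O(Q^\star\log(1/\epsilon))$ exact component evaluations. This improves on both single-sampling bounds by a factor of up to $\sqrt l$. Our main theorem shows that, once $N$ exceeds a fixed polynomial in $l$ and $L/\mu$, every adaptive randomized algorithm needs $Q^\star$ evaluations up to logarithmic factors, even on quadratics. Thus each coordinate can receive the better of the two savings, but not their product. We also settle, up to one logarithm, the case of non-convex components with a strongly convex average, for equal $L_j$, high accuracy and sufficiently large $N$.

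## 1. Introduction

Many learning problems minimize an average of $l$ losses over $N$ parameters. If only loss values are available, one finite-difference gradient costs about $lN$ evaluations. Doubly stochastic methods avoid this cost by working with a few components and a few coordinates at a time (Zhao et al., 2014; Konečný et al., 2017). Lian et al. (2016) used this design for asynchronous zeroth-order optimization, and Gu et al. (2018) added variance reduction. The iterations of these methods are very cheap. The underlying question is whether double sampling also lowers the total number of evaluations.

The question has a precise form for strongly convex problems, which include ridge regression and regularized logistic regression. Up to a logarithm, accelerated gradient descent uses $lN\sqrt{L/\mu}$ evaluations. Sampling components replaces $l$ by $\sqrt l$ (Allen-Zhu, 2017). Sampling coordinates replaces $L$ by the coordinate constants $L_j$, which can be $N$ times smaller (Allen-Zhu et al., 2016; Nesterov & Stich, 2017). A method with both savings would use $lN+\sum_j\sqrt{lL_j/\mu}$ evaluations. Table 1 summarizes the bounds.

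*Table 1. Evaluations for convex components with a strongly convex average. Logarithms are omitted, gradient methods use finite differences, and the lower bounds require high dimension.*

| Result | Reference | Sampling | Evaluations |
|---|---|---|---|
| Katyusha | Allen-Zhu (2017) | Components | $lN+N\sqrt{lL/\mu}$ |
| Accelerated coordinate descent | Allen-Zhu et al. (2016) | Coordinates | $l\sum_j\sqrt{L_j/\mu}$ |
| SplitZO | Theorem 1 | Both | $Q^\star$ |
| Lower bound for $L_j=L$ | Woodworth & Srebro (2016) | Any | $l+\sqrt{lL/\mu}$ |
| Lower bound | Theorem 2 | Any | $Q^\star$ |

Existing lower bounds do not answer the question. Woodworth & Srebro (2016) charge one query for a whole gradient, so their bound has no factor $N$. Arjevani & Shamir (2016) allow coordinate steps but restrict the algorithm to be oblivious. The random-matrix arguments of Simchowitz et al. (2018) and Braverman et al. (2020) count whole matrix–vector products. Bounds for exact function values were recently obtained for a single non-smooth convex function (Kerger, 2026; Zhang et al., 2026) and a single smooth non-convex function (Xia & Yuan, 2026; Peng et al., 2026). They do not address the interaction between components and coordinates.

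We show that in high dimension the answer is $Q^\star$, up to logarithmic factors. Double sampling helps when the coordinates differ in smoothness, but the two savings cannot be multiplied. The lower bound is the main contribution. It allows arbitrary adaptive queries with exact real answers and makes no span assumption.

**Notations.**

- $e_j$ is the $j$-th unit vector, and $\nabla_Jf$ is the gradient with its entries outside $J$ set to zero.
- $\|\cdot\|$ is the Euclidean or operator norm. Matrices carry the Frobenius inner product and its norm $\|\cdot\|_F$.
- $\kappa=L/\mu$, and $x^*$ and $f^*$ are the minimizer and minimum of $f$.
- $c$ and $C$ denote positive universal constants.

**Organization.** Section 2 presents the algorithm, Section 3 presents the lower bound, and Section 4 concludes. All proofs are in the Appendix.

## 2. Doubly Stochastic Zeroth-Order Algorithm

We state the problem, recall AsySZO+, and compare the two ways of paying for a coordinate. The comparison leads to the new algorithm.

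### 2.1. Problem Statement

We consider

$$\min_{x\in\mathbb R^N}f(x)=\frac1l\sum_{i=1}^lf_i(x)\tag{1}$$

with known constants $0<\mu\le L_j\le L$.

**Assumption 1.** *Each $\nabla f_i$ is $L$-Lipschitz, and $|\nabla_jf_i(x+te_j)-\nabla_jf_i(x)|\le L_j|t|$ for all $i,j,x,t$.*

**Assumption 2.** *The average $f$ is $\mu$-strongly convex, and $f(0)-f^*\le1$.*

**Assumption 3.** *Each $f_i$ is convex.*

The bound on the initial gap is a normalization. An evaluation returns the exact value $f_i(x)$ for a chosen pair $(i,x)$. Let $Q(\epsilon)$ be the smallest evaluation budget with which a randomized algorithm guarantees $\mathbb Ef(\widehat x)-f^*\le\epsilon$ on every problem satisfying the assumptions in force.

### 2.2. Brief Review of AsySZO+

AsySZO+ keeps a snapshot $w$ and its full gradient. At a point $x$, it draws a mini-batch $\mathcal B$ of size $b$ and a coordinate set $J$, and moves along

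$$\widehat v=\nabla_Jf(w)+\frac1b\sum_{i\in\mathcal B}\big(\nabla_Jf_i(x)-\nabla_Jf_i(w)\big).\tag{2}$$

Every partial derivative is replaced by a central difference. All coordinates are treated alike, and components are sampled for each of them.

### 2.3. The Cost of a Coordinate

The variance of (2) is controlled by $L$, because $\nabla_jf_i$ changes when any coordinate moves. Sampling components therefore costs about $\sqrt{lL/\mu}$ evaluations per coordinate. Summing over all components removes the variance and costs about $l\sqrt{L_j/\mu}$. This heuristic suggests sampling components exactly when $L_j>L/l$.

### 2.4. New SplitZO Algorithm

Let $J_0=\{j:L_j>L/l\}$. If it is non-empty, it forms one block with constant $L_{J_0}=L$. Every other coordinate $j$ forms its own block with constant $L_j$. Set

$$S=\sum_J\sqrt{L_J},\qquad p_J=\frac{\sqrt{L_J}}S,\qquad \alpha=\frac{\sqrt\mu}{2S},$$

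$$b=\lceil8\sqrt l\rceil,\qquad \omega=\frac{4p_{J_0}}b,\qquad q=(1-\alpha)\omega+\frac\alpha2,$$

where $p_{J_0}=0$ if $J_0$ is empty.

**Algorithm 1** SplitZO (all derivatives are computed by central differences)

1. Initialize $y=z=w=0$ and store $\nabla_{J_0}f(w)$.
2. Repeat $\lceil(2/\alpha)\ln(18/\epsilon)\rceil$ times:
   - Set $x=(\alpha z+(1-\omega)y+\omega w)/(1+\alpha)$ and draw a block $J$ with probability $p_J$.
   - If $J=J_0$, compute $\widehat v$ by (2) from $b$ independent uniform indices. Otherwise set $\widehat v=\nabla_Jf(x)$.
   - With probability $q$, set $w\leftarrow y$ and store $\nabla_{J_0}f(w)$.
   - Set $y\leftarrow x-\widehat v/L_J$ and $z\leftarrow(1-\alpha)z+\alpha x-\alpha\widehat v/(\mu p_J)$.
3. Output $y$.

The algorithm joins the non-uniform sampling of Allen-Zhu et al. (2016) with Katyusha's momentum, in the loopless form of Kovalev et al. (2020).

**Theorem 1.** *Under Assumptions 1–3, $Q(\epsilon)\le CQ^\star\log(1/\epsilon)$ for all $\epsilon\le1/2$. The bound is attained by SplitZO with a sufficiently small difference step and a cap on the number of evaluations.*

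**Remark 1.** Suppose that $\kappa\ge l^2$, that $N/\sqrt l$ coordinates have $L_j=L$, and that the rest have $L_j=L/l^2$. Both earlier upper bounds in Table 1 have order $N\sqrt{l\kappa}$, while $Q^\star$ has order $N\sqrt\kappa$.

## 3. Matching Lower Bound

The hard problems are quadratics whose component Hessians are built from random projections. We describe the model, discuss two difficulties, and then state the lower bounds.

### 3.1. Random Matrix Assumption

**Assumption 4.** *Let $n\ge1200$ and $1/n\le\tau\le1/2$. The symmetric $d\times d$ matrices $Z_1,\dots,Z_n$ are independent and centered, and each $Z_i+\tau I$ is an orthogonal projection. For a universal constant $C_0$ and every matrix $B$,*

$$\mathbb E\exp\langle B,Z_i\rangle\le\exp(C_0\|B\|_F^2/d).\tag{3}$$

Thus $Z_i^2=aZ_i+vI$, where $a=1-2\tau$ and $v=\tau(1-\tau)$. For $0<\theta\le1/2$, define

$$R=\sqrt{(n-1)v},\qquad \gamma=\frac{R\theta^2}{1+\theta},\qquad \nu=(\theta/n)^8,\qquad M=(2R-a+\gamma)I+\sum_iZ_i.$$

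In the *measurement problem*, an algorithm tries to solve $Mx=e_1$. At each of $T$ steps it adaptively chooses an index $i_t$ and a symmetric $B$ with $\|B\|_F=1$. It observes $\langle B,Z_{i_t}\rangle$ plus independent $\mathcal N(0,\nu^2/d)$ noise. Appendix C simulates exact evaluations by such measurements.

### 3.2. Difficulties for the Lower Bound Analysis

#### 3.2.1. Non-Gaussian Posterior

Scalar measurements of a random projection leave a posterior with no convenient form. We control it by revealing more. After each measurement, we keep measuring the same matrix until its posterior covariance is small. The original measurement and these extra ones form a *turn*. The device is in the spirit of density restoration (Göös et al., 2017) and stochastic localization (Eldan, 2013). As in Zhang et al. (2026), we then track the squared norm of a posterior mean.

Let $\mathcal F_t$ contain the algorithm's seed and the first $t$ turns. Write

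$$H_i(t)=\mathbb E[Z_i\mid\mathcal F_t],\qquad \Delta_t=H_{i_t}(t)-H_{i_t}(t-1),\qquad \sigma^2=8C_0/d.$$

**Lemma 1.** *Under Assumption 4, the extra measurements can be chosen so that the following hold.*

1. *Given $\mathcal F_t$, the $Z_i$ are independent. The conditional law of $Z_i$ changes only in turns with $i_t=i$.*
2. *$\operatorname{Var}(\langle B,Z_i\rangle\mid\mathcal F_t)\le\sigma^2\|B\|_F^2$ for all $i,t,B$.*
3. *$\mathbb E\sum_i\|H_i(T)\|_F^2\le\sigma^2T\iota$, where $\iota=\frac12\ln(1+8C_0/\nu^2)$.*

The next lemma says that little is learned about one matrix along directions supplied by the others, however many turns are taken. It is related to the interactive correlation bounds of Hadar et al. (2019).

**Lemma 2.** *Fix $j$ and stopping times $s\le s'\le T$. On $[s,s']$, let $F$ be a matrix martingale and $G$ a vector martingale with $\|G\|\le\Gamma$. If neither changes in turns with $i_t=j$, then*

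$$\mathbb E\sum_{s<t\le s',\ i_t=j}\|F_{t-1}\Delta_tG_{t-1}\|^2\le15\sigma^2\Gamma^2\,\mathbb E\|F_{s'}\|_F^2.$$

#### 3.2.2. Partial and Interleaved Gradients

An algorithm need never finish computing a gradient, so there is no Krylov subspace whose dimension records its progress. We record progress with the following martingales.

**Definition 1** (Test vectors)**.** *Let $\lambda\in\{1+\theta,(1+\theta)^{-1}\}$ and $\zeta=\lambda/R$. Start from $y_1=\dots=y_n=0$, and at all times put*

$$u=e_1+\sum_iy_i,\qquad h_i=u-y_i.$$

*In turn $t$, replace $y_{i_t}$ by $y_{i_t}-\zeta\Delta_th_{i_t}$.*

This is a time-ordered version of the non-backtracking recursion from belief propagation. Note that $h_i$ does not move in the turns of $i$. The central estimate is that the test vectors grow slowly.

**Lemma 3.** *There are universal constants $c_1,C_1>0$ with the following property. Under Assumption 4, let $T\le c_1nd/\theta$ and $d\ge\nu^{-C_1}$. Then there is a stopping time $T'\le T$ with $\mathbb P(T'=T)\ge4/5$ such that, at time $T'$ and for both values of $\lambda$,*

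$$\mathbb E\Big\|u-\zeta\sum_i(Z_i-H_i)h_i\Big\|^2\le4\nu^{-1/4},\tag{4}$$

$$\max_i\mathbb E\|H_ih_i+y_i/\zeta\|\le\nu^3,\qquad \mathbb E|\langle e_1,u\rangle-1|\le\nu^3.\tag{5}$$

### 3.3. Lower Bound Analysis

If the algorithm had solved the system, each value of $\lambda$ would determine $\langle e_1,\widehat x\rangle$. The two answers disagree, which gives the next lemma.

**Lemma 4.** *Under the conditions of Lemma 3, every output with $\|\widehat x\|\le1/\nu$ satisfies $\mathbb E\|M\widehat x-e_1\|^2>\nu$.*

**Theorem 2.** *There are universal constants $c,C>0$ such that, under Assumptions 1–3, if $N\ge(2l\kappa)^C$ and $\epsilon\le(2l\kappa)^{-C}$, then*

$$Q(\epsilon)\ge\frac{c\,Q^\star}{\log(2\kappa)}.$$

*If all $L_j$ are equal, then $Q(\epsilon)\ge cQ^\star$. Both bounds hold even when the components are known to be quadratic.*

**Remark 2.** For $L_j=L/l$ and $\kappa\ge l^2$, a method with both savings would use about $N\sqrt\kappa$ evaluations. In the range of Theorem 2, order $N\sqrt{l\kappa}$ is necessary. The proof also covers oracles that return one partial or directional derivative of one component. It applies to the total work of parallel methods, since their evaluations can be serialized.

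**Remark 3.** Some condition on $N$ is needed. For fixed $N$, the method of Protasov (1996) depends only logarithmically on $\kappa$.

**Corollary 1.** *Under Assumptions 1–3, if $N\ge(2l\kappa)^C$ and $\epsilon\le1/4$, then*

$$\frac{c\,Q^\star}{\log^3(2l\kappa)}\le Q(\epsilon)\le CQ^\star\log(1/\epsilon).$$

Problem (1) is also studied with non-convex components. Lemma 4 covers that case as well.

**Theorem 3.** *Impose only Assumptions 1 and 2, with all $L_j=L_c$. Put*

$$Q^\circ=lN+N\min\Big\{l^{3/4}\sqrt{L/\mu},\ l\sqrt{L_c/\mu}\Big\}.$$

*If $\epsilon\le(2l\kappa)^{-C}$ and $N$ is sufficiently large in terms of $l$, $\kappa$ and $L_c/\mu$, then $cQ^\circ\le Q(\epsilon)\le CQ^\circ\log(1/\epsilon)$.*

## 4. Conclusion

For smooth convex components with a strongly convex average, the derivative-free complexity in high dimension is $Q^\star$, up to logarithmic factors. A near-optimal method decides separately for each coordinate whether to sample components. SplitZO is analyzed here as a sequential algorithm in exact arithmetic, and we report no experiments. The results do not cover non-convex averages, and they leave open the exact logarithmic factors and the smallest admissible dimension.

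## Appendix

### A. Proof of Theorem 1

First suppose that the derivatives are exact. Write $F=f-f^*$ and

$$D=f(w)-f(x)-\langle\nabla f(x),w-x\rangle.$$

Given $J$, the vector $\widehat v$ has mean $\nabla_Jf(x)$. Its variance $V_J$ is zero unless $J=J_0$. Convexity and smoothness of the components give $V_{J_0}\le2LD/b$.

Mark updated variables by $+$, and take expectations over one iteration. Block smoothness gives

$$\mathbb EF(y^+)\le F(x)-\sum_J\frac{p_J}{2L_J}\big(\|\nabla_Jf(x)\|^2-V_J\big).$$

Next expand $\|z^+-x^*\|^2$. Use convexity of the squared norm, strong convexity of $f$, and $\alpha^2/(\mu p_J)\le p_J/L_J$ to obtain

$$\begin{aligned}\tfrac\mu2\mathbb E\|z^+-x^*\|^2\le{}&(1-\alpha)\tfrac\mu2\|z-x^*\|^2-\alpha F(x)-\alpha(1-\alpha)\langle\nabla f(x),z-x\rangle\\&+\sum_J\frac{p_J}{2L_J}\big(\|\nabla_Jf(x)\|^2+V_J\big).\end{aligned}$$

Since $-\alpha(z-x)=(1-\omega)(y-x)+\omega(w-x)$, we also have

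$$F(x)-\alpha\langle\nabla f(x),z-x\rangle\le(1-\omega)F(y)+\omega F(w)-\omega D.$$

The variance terms total at most $2p_{J_0}D/b\le(1-\alpha)\omega D$, because $\alpha\le1/2$. Moreover, $\mathbb EF(w^+)=qF(y)+(1-q)F(w)$. Adding these relations shows that

$$\Phi=F(y)+F(w)+\tfrac\mu2\|z-x^*\|^2$$

satisfies $\mathbb E\Phi^+\le(1-\alpha/2)\Phi$. Initially $\Phi\le3$, so the output has $\mathbb EF(y)\le\epsilon/6$.

A central difference with step $\eta$ has error at most $L\eta/2$. For fixed random choices, the algorithm composes finitely many Lipschitz maps. Its finite-difference output $y'$ therefore satisfies $\|y'-y\|\le K\eta$, where $K$ depends only on the known parameters. Since $F(y')\le2F(y)+L\|y'-y\|^2$, a small $\eta$ gives $\mathbb EF(y')\le\epsilon/2$.

The expected cost of an iteration is

$$O\Big(p_{J_0}b|J_0|+ql|J_0|+l\sum_{j\notin J_0}p_{\{j\}}\Big)=O(\alpha Q^\star).$$

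The costs are independent and each is $O(lN)$. By a Chernoff bound, their total exceeds $CQ^\star\log(1/\epsilon)$ with probability at most $\epsilon/2$. In that event we stop and output $0$, which adds at most $\epsilon/2$ to the expected error. ∎

### B. Proofs of Lemmas 1–4

We use throughout that

$$-\tau I\preceq H_i\preceq(1-\tau)I,\qquad \|\Delta_t\|\le1,\qquad 0.99\le R\le\sqrt n/2,\qquad \zeta\le3,\qquad \zeta^2\tau\le5/n.$$

**Proof of Lemma 1.** Suppose that the posterior covariance of the current $Z_i$ has top eigenvalue $\varsigma^2>\sigma^2$, with unit eigenvector $B$. We reveal $\langle B,Z_i\rangle$ plus independent $\mathcal N(0,\varsigma^2)$ noise, and repeat until no such eigenvalue remains. By (3), none exists initially. This gives item 2, provided the turns end. Each observation multiplies the posterior density by a function of one matrix, which gives item 1.

Consider the first $m$ observations of either kind. Let $I_m$ be their mutual information with $(Z_i)_i$ given the seed. Let $X_m$ be the expected number of extra observations among them, and let $\mathcal E_m$ be the expected value of $\sum_i\|H_i\|_F^2$ after them. The Gaussian channel bound and the chain rule give

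$$I_m\le T\iota+X_m/2.$$

The Donsker–Varadhan inequality and (3) give $\langle B,H_i\rangle\le\mathrm{KL}_i+C_0\|B\|_F^2/d$, where $\mathrm{KL}_i$ is the divergence of the $i$-th posterior from its prior. Optimizing over $B$, summing over $i$ and taking expectations yields

$$\mathcal E_m\le\sigma^2I_m/2.$$

An extra observation changes the posterior mean by at least $\varsigma^2/2$ in mean square, since the best linear predictor already does so. Martingale increments are orthogonal, so $\mathcal E_m\ge\sigma^2X_m/2$.

It follows that $X_m\le I_m\le2T\iota$. Letting $m\to\infty$ shows that all turns end almost surely and proves item 3. ∎

**Proof of Lemma 2.** Put $X_t=F_t\otimes G_t$ and

$$\psi_t=\mathbb E\big[\|F_t(Z_j-H_j(t))G_t\|^2\,\big|\,\mathcal F_t\big].$$

By Lemma 1, $\psi_t$ is a positive semidefinite quadratic form in $X_t$ of norm at most $\sigma^2$. The form changes only in the turns of $j$.

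In a turn of $j$, the law of total variance shows that $\psi$ decreases in conditional expectation by $\mathbb E[\|F_{t-1}\Delta_tG_{t-1}\|^2\mid\mathcal F_{t-1}]$.

In any other turn, write $\dot F,\dot G,\dot X$ for the increments, and condition on $\mathcal F_{t-1}$. Then

$$\dot X=\dot F\otimes G_t+F_{t-1}\otimes\dot G,\qquad \mathbb E\dot X=\mathbb E[\dot F\otimes\dot G].$$

The expected increase of $\psi$ is therefore at most

$$\sigma^2\big(2\|X_{t-1}\|_F\|\mathbb E\dot X\|_F+\mathbb E\|\dot X\|_F^2\big)\le3\sigma^2\,\mathbb E\big[\Gamma^2\|\dot F\|_F^2+\|F_{t-1}\|_F^2\|\dot G\|^2\big].$$

Now sum over the turns. We have $\psi_{s'}\ge0$, $\psi_s\le\sigma^2\Gamma^2\|F_s\|_F^2$, and

$$\mathbb E\|F_s\|_F^2+\mathbb E\sum\|\dot F\|_F^2=\mathbb E\|F_{s'}\|_F^2.$$

From any time onward, the conditional expectation of the remaining sum of $\|\dot G\|^2$ is at most $\Gamma^2$. Bound $\|F_{t-1}\|_F^2$ by its running maximum, sum by parts, and apply Doob's inequality:

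$$\mathbb E\sum\|F_{t-1}\|_F^2\|\dot G\|^2\le\Gamma^2\,\mathbb E\max_t\|F_t\|_F^2\le4\Gamma^2\,\mathbb E\|F_{s'}\|_F^2.$$

The resulting constant is $3+12=15$. ∎

**Proof of Lemma 3.**

*Step 1: windows and stopping.* Let $\delta=1/720$ and $t_0=0$. Let $t_{m+1}$ be the first $t>t_m$ with

$$\sum_i\|H_i(t)-H_i(t_m)\|_F^2\ge\delta^2n,$$

or $T$ if there is none. By Lemma 1, the expected sum of the squared increments of the $H_i$ is at most $\mathcal E=8C_0c_1n\iota/\theta$. For $k=\lceil10\mathcal E/(\delta^2n)\rceil$, it follows that $\mathbb P(t_k<T)\le1/10$. Since $\iota\le C\ln(1/\nu)$, we can fix a universal $c_1$ so that

$$12\theta k\le6+\tfrac18\ln(1/\nu).\tag{6}$$

Let $T'$ be the minimum of $t_k$ and the first time at which $\sum_i\|y_i\|^2>1/\nu$ for either value of $\lambda$. A turn changes $y_i$ by at most $3\|h_i\|$. Hence all test vectors have norm at most $4(1+\sqrt{n/\nu})\le1/\nu$ up to and including time $T'$.

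Write $X\approx Y$ if $\mathbb E\|X-Y\|\le\nu^{-C}d^{-1/2}$ for a universal $C$, and call such differences negligible. The numbers $n$, $1/\zeta$ and $\mathcal E$, and the norms of all vectors below, are at most $\nu^{-C}$. We may therefore use $\approx$ inside inner products, squared norms and sums over $i$. We choose $C_1$ so that every negligible term below has expected absolute value at most $\nu^3$.

*Step 2: approximate identities.* Fix $i$ and stopping times $s\le t\le T'$. For $r\ge s$, define

$$g_i(r)=h_i(r)-h_i(s),\qquad w_i(r)=\sum_{s<r'\le r,\ i_{r'}=i}\Delta_{r'}g_i(r').$$

With $D_i=H_i(t)-H_i(s)$, we have

$$y_i(t)-y_i(s)=-\zeta\big(D_ih_i(s)+w_i(t)\big).\tag{7}$$

The processes $H_i$ and $w_i$ move only in the turns of $i$, and $g_i$ moves only in the other turns. Telescoping over $r\in(s,t]$ gives

$$\begin{aligned}
H_i(t)g_i(t)-w_i(t)&=-\zeta\sum_{i_r\ne i}H_i\Delta_rh_{i_r},\\
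\langle g_i(t),w_i(t)\rangle&=\sum_{i_r=i}g_i^\top\Delta_rg_i-\zeta\sum_{i_r\ne i}w_i^\top\Delta_rh_{i_r},\\
H_i(s)w_i(t)&=\sum_{i_r=i}H_i(s)\Delta_rg_i.
\end{aligned}$$

Factors without a time argument are evaluated at $r-1$. Each right side is a sum of martingale differences. For each fixed value $j$ of $i_r$, the factors on both sides of $\Delta_r$ are martingales that do not move in the turns of $j$. Lemma 2 therefore gives, at time $t$,

$$H_ig_i\approx w_i,\qquad \langle g_i,w_i\rangle\approx0,\qquad H_i(s)w_i\approx0.\tag{8}$$

Because $H_i(0)=0$, the first two identities also hold for $s=0$ with $(h_i,-y_i/\zeta)$ in place of $(g_i,w_i)$. Applying Lemma 2 to them, and once more with $F=e_1^\top$, gives

$$H_ih_i\approx-y_i/\zeta,\qquad \langle h_i,y_i\rangle\approx0,\qquad \langle e_1,y_i\rangle\approx0.\tag{9}$$

This proves (5).

*Step 3: what remains to be learned.* For a stopping time $s\le T'$, define

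$$V(s)=\mathbb E\sum_i\|y_i(s)\|^2,\qquad U(s)=\zeta^2\,\mathbb E\sum_i\|(Z_i-H_i(s))h_i(s)\|^2.$$

Only one $y_i$ moves in each turn, so orthogonality of increments gives

$$\mathbb E\|u\|^2=1+V,\qquad \sum_i\mathbb E\|h_i\|^2=n+(n-1)V.$$

From $Z_i^2=aZ_i+vI$ we obtain

$$\mathbb E\|(Z_i-H_i)h_i\|^2=a\,\mathbb E\langle h_i,H_ih_i\rangle+v\,\mathbb E\|h_i\|^2-\mathbb E\|H_ih_i\|^2.$$

Using (9) and $\zeta^2v=\lambda^2/(n-1)$, we conclude that

$$U(s)\le\frac{\lambda^2n}{n-1}+(\lambda^2-1)V(s)+\nu^3\le3+3\theta V(s).\tag{10}$$

*Step 4: growth in one window.* Take $s=\min\{t_m,T'\}$ and $t=\min\{t_{m+1},T'\}$. For $\xi\ge-\tau$ and $\beta>0$,

$$\xi^2\le\beta(\xi+2\tau)+\xi^4/\beta^2.$$

Indeed, the first term suffices when $|\xi|\le\beta$, and the second suffices otherwise. Apply this to the spectrum of $H_i(t)$ with $\beta_i=2\|D_i\|+\delta\in[\delta,3]$:

$$\|H_ig_i\|^2\le\beta_i\langle g_i,H_ig_i\rangle+2\beta_i\tau\|g_i\|^2+\|H_i^2g_i\|^2/\beta_i^2.$$

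By (8), $\langle g_i,H_ig_i\rangle\approx0$ and $H_i^2g_i\approx D_iw_i$. Also $\|D_iw_i\|\le\beta_i\|w_i\|/2$. Thus, up to a negligible term,

$$\|w_i\|^2\le3\beta_i\tau\|g_i\|^2.\tag{11}$$

Before the last turn of the window, Cauchy–Schwarz gives $\sum_i\|D_i\|\le\delta n$. The last turn adds at most $1$, so $\sum_i\beta_i\le3\delta n+2$.

Write $\dot u$ and $\dot y_i$ for the increments over the window. Then $g_i=\dot u-\dot y_i$, and

$$\mathbb E\|\dot u\|^2=\mathbb E\sum_i\|\dot y_i\|^2=V(t)-V(s).$$

Consequently,

$$\mathbb E\sum_i\beta_i\|g_i\|^2\le(6\delta n+10)\big(V(t)-V(s)\big).$$

Jensen's inequality gives $\zeta^2\,\mathbb E\sum_i\|D_ih_i(s)\|^2\le U(s)$. Squaring (7) and using (11) now yields

$$V(t)-V(s)\le2U(s)+\Big(180\delta+\frac{300}n\Big)\big(V(t)-V(s)\big)+\nu^3.$$

The coefficient $180\delta+300/n$ is at most $1/2$. By (10),

$$V(t)\le(1+12\theta)V(s)+13.$$

*Step 5: conclusion.* Iterating over the $k$ windows and using (6),

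$$V(T')\le\frac2\theta e^{12\theta k}\le\frac n\theta\,\nu^{-1/8}=\nu^{-1/4}.$$

By Markov's inequality, the norm condition causes the stop with probability at most $2\nu^{3/4}\le1/10$. Hence $\mathbb P(T'=T)\ge4/5$. By conditional independence, the left side of (4) equals $1+V(T')+U(T')$, which is at most $4\nu^{-1/4}$. ∎

**Proof of Lemma 4.** Put $\phi_i=Z_ih_i+y_i/\zeta$ and $\chi=1/\zeta-a-\zeta v$. The quadratic relation for $Z_i$ gives

$$\big((1-\zeta a)I+\zeta Z_i\big)\phi_i=Z_iu+(1/\zeta-a)y_i+\zeta vh_i.$$

We have $\sum_iy_i=u-e_1$ and $\sum_ih_i=(n-1)u+e_1$. For both values of $\lambda$, we also have $1/\zeta-a+(n-1)\zeta v=2R-a+\gamma$. Summing over $i$ yields an identity of Ihara–Bass type:

$$Mu=\chi e_1+\sum_i\big((1-\zeta a)I+\zeta Z_i\big)\phi_i.\tag{12}$$

Let $r=M\widehat x-e_1$, and suppose that $\mathbb E\|r\|^2\le\nu$. Define

$$\mathcal A=\{T'=T\},\qquad p=\mathbb P(\mathcal A),\qquad m=\mathbb E\big[\mathbf 1_{\mathcal A}\langle e_1,\widehat x\rangle\big].$$

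Take the inner product of (12) with $\widehat x$ and integrate over $\mathcal A$. By (5), we may replace $\phi_i$ by $\psi_i=(Z_i-H_i)h_i$ and $\langle u,e_1\rangle$ by $1$, with total error at most $2\nu$. Given $\mathcal F_T$, the vector $\psi_i$ is centered and independent of the other matrices. Therefore

$$\mathbb E\big[\langle\psi_i,((1-\zeta a)I+\zeta Z_i)\widehat x\rangle\,\big|\,\mathcal F_T\big]=\zeta\,\mathbb E\big[\langle\psi_i,r\rangle\,\big|\,\mathcal F_T\big].$$

Together with (4), this gives

$$|p-\chi m|\le\Big|\mathbb E\,\mathbf 1_{\mathcal A}\Big\langle u-\zeta\sum_i\psi_i,\ r\Big\rangle\Big|+2\nu\le3\nu^{3/8}.$$

The two values of $\chi$ differ by at least $R\theta$, and each has absolute value at most $5R$. Eliminating $m$ gives $p\theta\le30\nu^{3/8}=30(\theta/n)^3$. This contradicts $p\ge4/5$. ∎

### C. Proofs of Theorem 2, Corollary 1 and Theorem 3

We use three published facts.

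- **(F1)** For Haar measure on $SO(m)$ or $U(m)$, $m\ge3$, every function $F$ that is 1-Lipschitz in the Frobenius norm satisfies $\mathbb Ee^{t(F-\mathbb EF)}\le e^{Ct^2/m}$ (Meckes, 2019, Chapter 5).
- **(F2)** If $\sqrt d\,W$ is a standard Gaussian vector in the space of symmetric $d\times d$ matrices, then $\mathbb P(\|W\|>3)\le2e^{-d}$ (Davidson & Szarek, 2001).
- **(F3)** For fixed $n\ge2$ and independent Haar matrices $U_i\in U(m)$, $\|\sum_{i=1}^nU_i\|\to2\sqrt{n-1}$ in probability as $m\to\infty$ (Collins & Male, 2014).

#### C.1. The term $lN$

Take $f_i(x)=\frac\mu2\|x\|^2-\langle g_i,x\rangle$ with i.i.d. centered isotropic Gaussian vectors $g_i$. Scale them so that the initial gap $\Gamma=\frac\mu2\|x^*\|^2$ has mean $1/100$.

An evaluation reveals one linear measurement of one $g_i$. After at most $lN/2$ evaluations, the posteriors are independent Gaussians that retain at least half of the total variance. Every output therefore has expected error at least $1/200$.

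Project the output onto the ball $\frac\mu2\|x\|^2\le1$. On admissible instances, where $\Gamma\le1$, this does not increase the error. The other instances contribute at most $4\mathbb E\Gamma^2\le0.0012$. Hence $Q(\epsilon)>lN/2$ for $\epsilon\le10^{-3}$.

#### C.2. From evaluations to measurements

Let $J$ be a coordinate set, and let $\bar L\ge57600\mu$ satisfy $\bar L\le L_j$ for all $j\in J$. Suppose also that $\bar L\le L/l$ in the convex case, or $\bar L\le L/\sqrt l$ in the non-convex case. We show that

$$Q(\epsilon)\ge c\,l\,|J|\sqrt{\bar L/\mu}\tag{13}$$

for $\epsilon\le(2l\kappa)^{-C}$. The convex case requires $|J|\ge(2l\kappa)^C$, and the non-convex case requires $|J|$ to be sufficiently large.

*The instance.* Set $n=l\lceil1200/l\rceil\le1200l$ and $\theta=120\sqrt{\mu/\bar L}\le1/2$. Let $d$ be the largest multiple of $4n$ not exceeding $|J|$. Since $1/\nu\le(2l\kappa)^C$, we may assume that $d\ge|J|/2$, that $d$ exceeds any required fixed power of $1/\nu$, and that $\epsilon\le\nu^2$.

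- In the convex case, let $\tau=1/n$ and $Z_i=\Pi_i-I/n$, where the $\Pi_i$ are independent uniformly random projections of rank $d/n$. Put $A=l\bar L/3$.
- In the non-convex case, let $\tau=1/2$ and $Z_i=\frac12\left(\begin{smallmatrix}0&O_i\\O_i^\top&0\end{smallmatrix}\right)$, where the $O_i$ are the real forms of independent Haar matrices in $U(d/4)$. Put $A=\sqrt l\,\bar L/2$.

Assumption 4 holds in both cases by (F1). With independent matrices $W_i$ as in (F2), define

$$K_i=\frac{2R-a+\gamma}nI+Z_i+\nu W_i,\qquad M'=\sum_iK_i=M+\nu\sum_iW_i.$$

Split the $n$ indices into $l$ equal groups, and put $\eta=\sqrt{n\gamma/A}$. On $d$ coordinates from $J$, each component is the average over one group of

$$\frac A2x^\top K_ix-\frac{A\eta}n\langle e_1,x\rangle.$$

Add $\frac\mu2x_j^2$ for every remaining coordinate.

*Admissibility.* Note that $\gamma\ge\theta^2/2$ and $3n\nu\le\gamma/4$. With probability at least $1-\nu^2$, all $\|W_i\|\le3$ and the following statements hold.

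In the convex case, (3) and a union bound show that every diagonal entry of every $\Pi_i$ is at most $2/n$. Here $2R-a=1$, so $K_i=\Pi_i+\gamma I/n+\nu W_i$. Thus $0\preceq K_i\preceq2I$, its diagonal entries are at most $3/n$, and $M'\succeq\gamma I/2$.

In the non-convex case, $\|K_i\|\le1$ and its diagonal entries have absolute value at most $2/\sqrt n$. By (F3), $M'\succeq\gamma I/2$ for large $d$. Here $\gamma\ge\sqrt n\,\theta^2/4$.

In both cases the choice of $A$ gives Assumption 1 and strong convexity with constant $A\gamma/(2n)\ge\mu$. On the chosen coordinates,

$$f(\eta x)=\gamma\big(\tfrac12x^\top M'x-\langle e_1,x\rangle\big),$$

so the initial gap is at most $1$. The instance is therefore admissible on this event.

*Simulation.* An evaluation at $x$ is determined by the numbers $\langle xx^\top,Z_i+\nu W_i\rangle$ for the $n/l$ indices in one group. Orthogonalize $xx^\top$ against the matrices previously measured for index $i$. If the remainder is zero, the answer is already known. Otherwise, normalize it to $B$. Conditionally on all the $Z_j$ and the past, $\langle B,W_i\rangle$ has law $\mathcal N(0,1/d)$. Thus $Q$ exact evaluations are simulated by at most $Qn/l$ steps of the measurement problem. A directional derivative is also a linear measurement and is handled in the same way.

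*The residual.* Suppose that the algorithm has expected error at most $\epsilon$. Restrict its output to the chosen coordinates, divide by $\eta$, and project onto the ball of radius $2/\gamma\le1/\nu$. Call the result $\widehat x$.

On the event above, $x'=(M')^{-1}e_1$ lies in this ball, and $\mathbb E\|\widehat x-x'\|^2\le4\epsilon/\gamma^2$. Since $\|M\|\le3n$,

$$\|M\widehat x-e_1\|\le3n\|\widehat x-x'\|+6n\nu/\gamma.$$

Off that event, the residual is at most $7n/\gamma$. Altogether,

$$\mathbb E\|M\widehat x-e_1\|^2\le200n^2\nu^2/\gamma^2\le\nu.$$

Lemma 4 forces $Qn/l>c_1nd/\theta$, which proves (13).

#### C.3. Completing the proofs

**Proof of Theorem 2.** Put $\ell_j=\min\{L_j,L/l\}$, so that $Q^\star=lN+l\sum_j\sqrt{\ell_j/\mu}$. Coordinates with $\ell_j<57600\mu$ contribute $O(lN)$. Divide the others into at most $\log_2(2\kappa)$ classes, within each of which $\ell_j$ varies by a factor of at most two.

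Classes with fewer than $N/\kappa$ coordinates contribute $O(lN)$ in total. Each remaining class contributes $O(Q(\epsilon))$, by (13) with $\bar L$ equal to its smallest $\ell_j$. Section C.1 gives $lN=O(Q(\epsilon))$. This proves the first bound. If all $L_j$ are equal, there is at most one class, which proves the second. ∎

**Proof of Corollary 1.** The upper bound is Theorem 1. For the lower bound, observe that translations and the rescalings $f_i\mapsto f_i(\sqrt\Gamma\,\cdot)/\Gamma$ preserve $L$, $L_j$ and $\mu$. An algorithm with accuracy $1/4$ therefore halves any known bound on the gap with probability at least $1/2$.

Use $O(\log(2l\kappa))$ stages, each with $O(\log(2l\kappa))$ independent runs, and always retain the best point seen. Each comparison costs $l$ evaluations. This reaches expected error $(2l\kappa)^{-C}$ with $O((Q(1/4)+l)\log^2(2l\kappa))$ evaluations. Apply Theorem 2. The additive $l$ is absorbed because $Q^\star\ge lN$ and $N$ is large. ∎

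**Proof of Theorem 3.** Put $\bar L=\min\{L_c,L/\sqrt l\}$, so that $Q^\circ=lN(1+\sqrt{\bar L/\mu})$. If $\bar L<57600\mu$, the lower bound follows from Section C.1. Otherwise it follows from (13) with all $N$ coordinates.

For the upper bound, run SplitZO with $J_0=\emptyset$. Its proof then makes no use of Assumption 3 and gives $O(lN\sqrt{L_c/\mu}\log(1/\epsilon))$ evaluations. Alternatively, Katyusha X (Allen-Zhu, 2018) minimizes a $\mu$-strongly convex average of $L$-smooth components with $O((l+l^{3/4}\sqrt\kappa)\log(1/\epsilon))$ component gradients. Each gradient costs $2N$ evaluations, with difference errors and the budget treated as in Appendix A. Take the cheaper method. ∎
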